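# Learning Versus Robust Tracking Control of Uncertain Nonlinear Systems: A Geometric Threshold for Measurable Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust reinforcement learning designs for $x_{k+1}=f(x_k,u_k)+d(x_k)$ use only a bound $\|d(x)\|\le\Delta(x)$, although $d$ is a fixed function whose values are revealed in closed loop. This paper asks how much any causal, possibly randomized, controller can gain by learning $d$. The criterion is the worst long-run average tracking cost over all Borel $d$ within the bound. We assume a known nominal model, exact state measurements, a compact invariant state set, a bound that is positive almost everywhere and at the initial state, and long-run game values that do not depend on the initial state.

For control-affine plants with $n$ states and $m\le n$ inputs, the answer depends on how the input subspace turns with the state. If $m<n$ and this subspace ranges over a Lipschitz family with at most $n-m$ parameters, learning gains nothing: the optimal cost equals that against an arbitrary time-varying disturbance. This covers all such single-input plants with $n\ge2$ and all underactuated linear plants. If the subspace turns in more than $n-m$ directions, in the sense of a rank condition, a kernel learner with arbitrarily small input dither guarantees, within any tolerance, the cost attainable when each disturbance is announced before the input is chosen. For constant references this is optimal. The two cases are exhaustive for a constant-rank family with one unactuated state, and the second is generic when $m\ge n/2+\sqrt n$.

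## I. Introduction

Tracking a reference with an inexact model is a central task of learning-based control. A widely used approach solves an optimal control problem for the nominal model, with a cost that accounts for the uncertainty [2], [3]. Tanzanakis and Lygeros [1] developed a data-driven version for discrete-time nonlinear systems with an additive uncertainty $d(x)$, of which only a bound is assumed. They applied it to glucose control without meal announcements.

Such designs make no attempt to identify $d$. Yet $d$ is a fixed function, and every transition reveals one of its values. It is therefore natural to ask whether a better controller could learn it, and so make announcements of the disturbance unnecessary.

Related work falls into four groups: 1) dynamic games, in which the disturbance may change freely with time [4]; 2) minimax adaptive control for parametric uncertainty [5], with a recent exact solution of a scalar problem [6]; 3) nonparametric adaptive control under Lipschitz [7], [8] or kernel-space [9] assumptions; and 4) online prediction of measurable [10], [11] or piecewise affine [12] functions. The first group ignores that $d$ is fixed, and the next two restrict it further. The last allows discontinuous functions, but assumes that the sampled points do not concentrate on small sets, as is the case under full-dimensional process noise.

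In a deterministic plant, the controller has to create this property itself. Its exploration noise enters in only $m$ directions, while the function to be learned also moves the points at which it is sampled. To our knowledge, it has not been determined when the controller prevails.

We show that this is a packing problem of Kakeya type. Besicovitch [13] found null sets containing a line segment in every direction, and Sawyer [14] and Wisewell [15] packed families of curves and surfaces into null sets. Marstrand [16], Falconer [17] and Oberlin [18] showed that sufficiently rich families of planes cannot be packed. Our geometric arguments adapt these ideas to feedback loops.

The contributions, under Assumptions 1 and 2 below, are as follows.

1) We determine the minimax tracking cost over all causal controllers for two classes of plants. For *packable* plants, a fixed uncertainty is exactly as harmful as a time-varying disturbance. For *spreading* plants, learning interchanges the minimum and maximum in the robust Bellman operator. This gives an upper bound for every reference and the exact value for constant references.
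2) For control-affine plants, we give a sufficient condition for each class. Both have the number $n-m$ of unactuated directions as their threshold, and we show that the threshold is sharp when $n-m=1$.
3) We give an explicit learning controller with a finite-time bound. We also show that, for packable plants, a small mean-square model error gives no finite-horizon guarantee beyond the robust one, even when the error is continuous.

Section II formulates the problem, and Sections III to V treat these three points. Section VI solves an example and Section VII concludes. The proofs are in the appendices.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_\infty$ is the supremum norm, and $\mathbb B$ is the closed unit ball of $\mathbb R^n$. $|A|$ is the Lebesgue outer measure of $A$, and $A$ is *null* if $|A|=0$. $D$ denotes a Jacobian and $\operatorname{Im}$ a column space. The $L^4$ and supremum norms of uncertainties are taken over $\mathcal X$.

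## II. Problem Definition

The plant and the reference evolve according to
$$x_{k+1}=f(x_k,u_k)+d(x_k),\qquad r_{k+1}=h(r_k),\tag{1}$$
with $x_k\in\mathcal X\subset\mathbb R^n$, $u_k\in\mathcal U\subset\mathbb R^m$ and $r_k\in\mathcal R$. The stage cost is $l(x,r,u)\ge0$, for example a quadratic tracking cost. Given a bound $\Delta:\mathcal X\to[0,\infty)$, write $\mathcal W(x)=\Delta(x)\mathbb B$.

**Assumption 1.** $\mathcal X$ and $\mathcal R$ are compact subsets of Euclidean spaces. $\mathcal U$ is compact and convex, with the origin in its interior. The maps $f,h,l,\Delta$ are continuous and known, $h(\mathcal R)\subseteq\mathcal R$, and $f(x,u)+\mathcal W(x)\subseteq\mathcal X$ for all $(x,u)\in\mathcal X\times\mathcal U$. The set $\{\Delta=0\}$ is null. The initial pair $(x_0,r_0)$ is fixed, with $\Delta(x_0)>0$.

Bounds such as $\Delta(x)=c\|x\|$, used in [1], are allowed. Let $\mathcal D$ be the set of all Borel functions $d$ with $d(x)\in\mathcal W(x)$ for every $x\in\mathcal X$. As in [1], continuity of $d$ is not assumed.

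A *controller* $\pi$ is a sequence of Borel maps $u_k=\pi_k(x_0,\dots,x_k,\omega)$, where $\omega$ is a random seed. It is *deterministic* if it ignores $\omega$. Memory and computation are unrestricted. Define
$$J_T(\pi,d)=\frac1T\,\mathbb E\sum_{k=0}^{T-1}l(x_k,r_k,u_k),\qquad J(\pi,d)=\limsup_{T\to\infty}J_T(\pi,d).\tag{2}$$
The quantity of interest is
$$J^\star=\inf_\pi\sup_{d\in\mathcal D}J(\pi,d).\tag{3}$$
Lower bounds on $J^\star$ apply in particular to controllers that know $f$ and $h$ only through data.

## III. Minimax Tracking Performance Under a Fixed Uncertainty

We compare $J^\star$ with three games in which the disturbance is chosen afresh at every step. For continuous $V:\mathcal X\times\mathcal R\to\mathbb R$ and $w\in\mathcal W(x)$, let
$$Q_V(x,r,u,w)=l(x,r,u)+V\big(f(x,u)+w,\,h(r)\big),\tag{4}$$
and define
$$\begin{aligned}
\mathcal T^{\rm rob}V&=\min_u\max_wQ_V,\\
\mathcal T^{\rm mix}V&=\min_\mu\max_w\int Q_V\,\mu(du)=\max_\nu\min_u\int Q_V\,\nu(dw),\\
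\mathcal T^{\rm ann}V&=\max_w\min_uQ_V.
\end{aligned}\tag{5}$$
Here $\mu$ and $\nu$ range over probability measures on $\mathcal U$ and $\mathcal W(x)$, and the middle equality is the minimax theorem. The first operator describes robust control, and the second robust control with randomized inputs. In the third, the current disturbance is announced before the input is chosen.

All three operators are monotone and preserve continuity. For $a\in\{\rm rob,mix,ann\}$, set
$$V_N^a=(\mathcal T^a)^N0,\qquad J^a=\limsup_{N\to\infty}\frac{V^a_N(x_0,r_0)}N .$$
Then $J^{\rm ann}\le J^{\rm mix}\le J^{\rm rob}$.

**Assumption 2.** The numbers $\beta_N=\max_{a,x,x',r}|V_N^a(x,r)-V_N^a(x',r)|$ satisfy $\beta_N/N\to0$.

This holds, for example, if the maps $x\mapsto f(x,u)+\Delta(x)w$, $w\in\mathbb B$, have a common Lipschitz constant $c<1$. Indeed, induction then gives $\beta_N\le\sum_{k<N}\omega_l(c^k\operatorname{diam}\mathcal X)$, where $\omega_l$ is the modulus of continuity of $l$ in $x$.

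**Definition 1.** The plant is *packable* if there are a Borel null set $K\subset\mathbb R^n$ and a Borel map $b:\mathcal X\to\mathbb R^n$ such that $f(x,\mathcal U)+b(x)\subseteq K$ for all $x\in\mathcal X$.

Fix a $C^\infty$ probability density $\varphi$ supported in $\mathcal U$, and let $\xi_0,\xi_1,\dots$ be independent with this density. For $\sigma\in[0,1]$, a controller is *$\sigma$-dithered* if
$$u_k=(1-\sigma)v_k+\sigma\xi_k,\tag{6}$$
where $v_k\in\mathcal U$ is a Borel function of $x_0,\dots,x_k$ and $\xi_0,\dots,\xi_{k-1}$.

**Definition 2.** The plant is *spreading* if every sufficiently small $\sigma>0$ admits a constant $C_\sigma$ with the following property. For all $\sigma$-dithered controllers, all $d\in\mathcal D$ and all $k\ge2$, the state $x_k$ has a density with $L^2$ norm at most $C_\sigma$.

**Theorem 1.** Suppose that Assumptions 1 and 2 are satisfied.

1) If the plant is packable, then $J^\star=J^{\rm mix}$. This remains true if $d$ is required to vanish almost everywhere. The value is approached by controllers that use only $(x_k,r_k,k)$ and fresh randomness.
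2) If the plant is spreading, then $J^\star\le J^{\rm ann}$. If also $h(r_0)=r_0$, then
$$J^\star=J^{\rm ann}=\sup_{d\in\mathcal D}\inf_\pi J(\pi,d).$$
3) For every plant, restricting the infimum in (3) to deterministic controllers gives $J^{\rm rob}$.

*Proof.* Given in Appendix A.

*Remark 1:* In part 1), past data are worthless. The uncertainty sends the state into a different null set at every step, whatever the input. The state therefore encodes the time, and a fixed function can imitate a time-varying one. This uses the fact that $\mathcal W(x)$ is a full ball. In part 2), for constant references, ignorance of $d$ costs nothing in the worst case. By part 3), any improvement over $J^{\rm rob}$ requires randomization.

## IV. A Geometric Threshold for Control-Affine Systems

In this section, $f(x,u)=f_0(x)+g(x)u$ and $m\le n$. The conditions below involve only $g$.

**Theorem 2.** Suppose that Assumption 1 is satisfied.

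1) Let $m<n$. Suppose there are a Borel map $\theta:\mathcal X\to\mathbb R^{n-m}$ and a locally Lipschitz map $G:\mathbb R^{n-m}\to\mathbb R^{n\times m}$ with
$$\operatorname{Im}g(x)\subseteq\operatorname{Im}G(\theta(x))\quad\text{for all }x\in\mathcal X.\tag{7}$$
Then the plant is packable.
2) Let $g$ be $C^1$ near $\mathcal X$ and have rank $m$ on $\mathcal X$. Suppose that
$$\operatorname{rank}\Big(D_{x'}\big[g(x')^T\eta\big]\,g(x)\Big)>n-m\tag{8}$$
for all $x,x'\in\mathcal X$ and all $\eta\neq0$ with $g(x')^T\eta=0$. The vector $\eta$ is held fixed in the differentiation. Then the plant is spreading.

*Proof.* Given in Appendix B.

The rank in (8) counts the input directions that tilt the next input subspace toward the unactuated direction $\eta$.

**Corollary 1.** Suppose that Assumption 1 is satisfied.

1) The plant is packable if $m=1<n$, or if $g$ is constant and $m<n$. It is spreading if $m=n$ and $g$ is $C^1$ and invertible.
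2) Let $x=(z,y)\in\mathbb R^m\times\mathbb R$ and
$$g(x)=\begin{bmatrix}I_m\\ c(z)^T\end{bmatrix},\tag{9}$$
where $c:\mathbb R^m\to\mathbb R^m$ is $C^1$ and $Dc$ has constant rank $\varrho$. The plant is packable if $\varrho\le1$ and spreading if $\varrho\ge2$.
3) Let $m\ge n/2+\sqrt n$. Among the $C^1$ maps $g:\mathbb R^n\to\mathbb R^{n\times m}$ of rank $m$ on $\mathcal X$, those satisfying (8) form an open dense set for uniform $C^1$ convergence on $\mathcal X$.

*Proof.* Given in Appendix C.

*Remark 2:* Part 2) settles every plant of the form (9) and shows that the threshold is sharp when $n-m=1$. Theorem 2 does not classify all plants, since (7) and (8) can both fail. By part 3), linear plants are atypical when $n/2+\sqrt n\le m<n$. All of them are packable, whereas a generic control-affine plant of the same dimensions is spreading.

## V. A Data-Driven Controller

Let $\kappa(x,x')=\exp(-\|x-x'\|^2)$. Let $\mathcal H$ be the Hilbert space of maps $\mathbb R^n\to\mathbb R^n$ whose components lie in the reproducing kernel space of $\kappa$. The controller solves the announced game offline, and replaces the announcement by a least-mean-squares prediction.

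**Algorithm 1: Tracking with learned announcements.**

1. **Planning:** Choose $N\ge1$ and $\sigma\in[0,1]$. Compute $V_j=V_j^{\rm ann}$ for $j<N$. Set $\hat d_0=0$ and $k=0$.
2. **Prediction:** Let $\hat w_k$ be the Euclidean projection of $\hat d_k(x_k)$ onto $\mathcal W(x_k)$.
3. **Control:** Put $j(k)=N-1-(k\bmod N)$. Using a Borel selection, choose $v_k\in\arg\min_uQ_{V_{j(k)}}(x_k,r_k,u,\hat w_k)$. Apply the input (6).
4. **Model update:** Measure $x_{k+1}$ and set
$$e_k=x_{k+1}-f(x_k,u_k)-\hat d_k(x_k),\qquad \hat d_{k+1}=\hat d_k+\kappa(\cdot,x_k)e_k.\tag{10}$$
Increase $k$ by one and return to Step 2.

Write $E_T=\frac1T\mathbb E\sum_{k<T}\|e_k\|^2$ for the mean-square prediction error.

**Theorem 3.** Suppose that Assumptions 1 and 2 are satisfied, and let $\epsilon>0$. There are $N$, $\sigma_0>0$ and $C$ such that, for $0\le\sigma\le\sigma_0$, the controller $\pi$ of Algorithm 1 satisfies
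$$J_T(\pi,d)\le\frac{V_T^{\rm ann}(x_0,r_0)}T+\epsilon+\frac CT+C\sqrt{E_T}\tag{11}$$
for all $d\in\mathcal D$ and $T\ge1$, together with the following.

1) If the plant is spreading and $\sigma>0$, then for every $\tilde d\in\mathcal H$,
$$E_T\le\frac{2\|\tilde d\|_{\mathcal H}^2+8\|d-\tilde d\|_\infty^2}{T}+4C_\sigma\|d-\tilde d\|_{L^4}^2,\tag{12}$$
and $E_T\to0$ for every $d\in\mathcal D$.
2) If $d$ is continuous, then $E_T\to0$ for every plant, also when $\sigma=0$.

In both cases, $J(\pi,d)\le J^{\rm ann}+\epsilon$.

*Proof.* Given in Appendix D.

Thus permanent failure to learn requires a discontinuous $d$. The geometry still matters for continuous $d$, because it determines what a least-squares fit of the nominal model can certify.

**Corollary 2.** Suppose that Assumption 1 is satisfied.

1) If the plant is spreading, then $\mathbb E\|d(x_k)\|\le C_\sigma\|d\|_{L^2(\mathcal X)}$ for all small $\sigma>0$, all $\sigma$-dithered controllers, all $d\in\mathcal D$ and all $k\ge2$.
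2) If the plant is packable, then for every controller $\pi$, every $T$ and every $\epsilon>0$, there is a continuous $d\in\mathcal D$ that vanishes outside a set of volume at most $\epsilon$ and satisfies $J_T(\pi,d)\ge V_T^{\rm mix}(x_0,r_0)/T-\epsilon$.

*Proof.* Given in Appendix E.

*Remark 3:* The constant $C_\sigma$ deteriorates as the dither shrinks, and no rate uniform over $\mathcal D$ is claimed. Step 1 of Algorithm 1 is assumed to be exact.

## VI. An Analytical Case Study

### A. A Jump in the Minimax Tracking Error

Let $z,u\in\mathbb R^2$, $y\in\mathbb R$ and $M\in\mathbb R^{2\times2}$, and consider
$$z_{k+1}=u_k+d_z(x_k),\qquad y_{k+1}=z_k^TMu_k+d_y(x_k).\tag{13}$$
Take $\mathcal U$ to be the unit disc, $\Delta\equiv\delta\in(0,1)$ and $\mathcal X=\{\|z\|\le2,\ |y|\le2\|M\|+1\}$. Let $l=\|z-r\|^2$, with any continuous exosystem on $\mathcal R=\{\|r\|\le1-\delta\}$.

In the announced game, the input $u=h(r)-w_z$ gives $V_N^{\rm ann}=\|z-r\|^2$ for $N\ge1$. In the other two games, $u=h(r)$ limits the next stage cost to $\delta^2$. The disturbances $\pm(\delta,0,0)$, taken with equal probability, force at least this expected cost. Hence
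$$V_N^{\rm mix}=V_N^{\rm rob}=\|z-r\|^2+(N-1)\delta^2.$$
Both assumptions hold, so Theorem 1 and Corollary 1 give
$$J^\star=\begin{cases}\delta^2,&\det M=0,\\ 0,&\det M\ne0.\end{cases}\tag{14}$$
The coordinate $y$ appears neither in the cost nor in the nominal dynamics of $z$. Nevertheless, an arbitrarily small bilinear term in its equation removes the entire minimax tracking error.

### B. A Simple Uncertainty That Cannot Be Learned

For $M=0$, one relay and one contraction already give the lower bound in (14). The construction embeds the classical obstruction to learning a threshold [19] in the plant.

Let $y_0=0$, let $s_0,s_1,\dots$ be independent fair signs, and put $y_k=\alpha\sum_{i<k}s_i4^{-i}$ for a small $\alpha>0$. The limit $y_\infty$ satisfies $\operatorname{sign}(y_\infty-y_k)=s_k$. For $j>k$,
$$|y_j-y_k|\ge\tfrac23\alpha4^{-k},\qquad|y_{j+1}-y_{k+1}|\le\tfrac13\alpha4^{-k}.$$
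So $y_k\mapsto y_{k+1}$ extends to a $\frac12$-Lipschitz map $\chi:\mathbb R\to[-4\alpha/3,4\alpha/3]$. With $\delta_\alpha^2=\delta^2-(4\alpha/3)^2$, the function
$$d(z,y)=\big(\delta_\alpha\operatorname{sign}(y_\infty-y),\ 0,\ \chi(y)\big)$$
belongs to $\mathcal D$ and generates this sequence $y_k$.

The states up to time $k$ depend only on the seed and on $s_0,\dots,s_{k-1}$. Hence $\mathbb E\|z_{k+1}-r_{k+1}\|^2\ge\delta_\alpha^2$ for every controller. By the reverse Fatou lemma, some sign sequence gives $J(\pi,d)\ge\delta_\alpha^2$, and $\delta_\alpha\to\delta$ as $\alpha\to0$.

## VII. Conclusion

Under Assumptions 1 and 2, the benefit of learning a bounded measurable uncertainty depends on the geometry of the inputs. For single-input control-affine plants with $n\ge2$, and for underactuated linear plants, no algorithm improves on the randomized robust value without further information on $d$. When the input subspace turns enough, arbitrarily small dither replaces announcements of the disturbance, even in an underactuated plant. Plants satisfying neither (7) nor (8), the exact value for spreading plants with general time-varying references, and noisy measurements are left for future work.

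## Appendix A: Proof of Theorem 1

We use two standard facts. A continuous function optimized over a compact metric space has an optimizer that is Borel in the remaining variables [20]. A Borel probability kernel can be sampled by a Borel function of its argument and of a uniform variable on $[0,1]$ [21]. Both apply to $\mathcal W(x)$ after scaling by $\Delta(x)$.

Fix one of the three games and a block length $N$, and drop the superscript. With $j(k)=N-1-(k\bmod N)$, write $Q_k=Q_{V_{j(k)}}$ and
$$A_k=Q_k\big(x_k,r_k,u_k,d(x_k)\big)-V_{j(k)+1}(x_k,r_k).$$

**Lemma 1.** For every $\pi$, $d$ and $T$,
$$\Big|J_T(\pi,d)-\frac{V_T(x_0,r_0)}T-\frac1T\sum_{k<T}\mathbb EA_k\Big|\le\frac{\beta_N}N+\frac{2N\|l\|_\infty}T.\tag{15}$$

*Proof.* Let $p=\lfloor T/N\rfloor$. The sum of $l(x_k,r_k,u_k)-A_k$ over the $i$-th complete block telescopes to $V_N(x_{iN},r_{iN})$. The incomplete block contributes at most $N\|l\|_\infty$ in absolute value. Also, $|V_T-V_{pN}|\le N\|l\|_\infty$.

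If $c$ depends only on $r$, then $\mathcal T(V+c)=\mathcal TV+c\circ h$. Monotonicity and induction on $p$ therefore give
$$\sum_{i<p}\min_xV_N(x,r_{iN})\le V_{pN}(x_0,r_0)\le\sum_{i<p}\max_xV_N(x,r_{iN}).$$
The sum $\sum_{i<p}V_N(x_{iN},r_{iN})$ lies in the same interval, whose length is at most $p\beta_N$. Take expectations and divide by $T$. ∎

There are finitely many distinct functions $Q_k$, each continuous on a compact set. Hence every $\epsilon>0$ admits an $L>0$ with
$$|Q_k(x,r,u,w)-Q_k(x,r,u',w')|\le\epsilon+L\big(\|u-u'\|+\|w-w'\|\big)\tag{16}$$
for all $k$ and all admissible arguments.

The next lemma shows that a fixed function can imitate a time-varying random disturbance.

**Lemma 2.** Let the plant be packable and $0<\alpha<1/2$. Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on $[0,1]$, and let $w_k(x,\zeta)\in\mathcal W(x)$ be Borel. There is a random $d\in\mathcal D$, jointly Borel in $x$ and the randomness, whose realizations vanish almost everywhere, with the following property. For every controller with an independent seed and every $k$, the variable $\zeta_k$ is independent of $(x_k,u_k)$, and
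$$\|d(x_k)-w_k(x_k,\zeta_k)\|\le4\alpha\Delta(x_k)\quad\text{almost surely}.\tag{17}$$

*Proof.* Take $K$ and $b$ from Definition 1. Let $t_0,t_1,\dots$ be uniform on $\mathbb B$, independent of each other and of everything else.

Suppose $\Delta(x)>0$. Let $\tau(x)$ be the largest integer power of $2$ not exceeding $\alpha\Delta(x)$. Let $q_k(x)$ be the first vector in a fixed enumeration of $\mathbb Q^n$ for which
$$\|b(x)+q_k(x)-(1-2\alpha)w_k(x,\zeta_k)\|<\alpha\Delta(x).$$
Define
$$d_k(x)=b(x)+q_k(x)+\tau(x)t_k,$$
and set $d_k(x)=0$ if $\Delta(x)=0$. The triangle inequality gives $\|d_k(x)\|\le\Delta(x)$ and $\|d_k(x)-w_k(x,\zeta_k)\|\le4\alpha\Delta(x)$.

Introduce the Borel null sets
$$K_0=\{x_0\},\qquad K_{k+1}=K+\mathbb Q^n+\mathbb Q\,t_k.$$
If $\Delta(x)>0$, then $f(x,u)+d_k(x)\in K_{k+1}$ for every $u\in\mathcal U$. Define $d(x)=d_k(x)$, where $k$ is the least index with $x\in K_k$, and $d(x)=0$ if there is none. This function is jointly Borel, belongs to $\mathcal D$, and vanishes outside $\bigcup_kK_k$.

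Run the controller on the time-varying system
$$\tilde x_{k+1}=f(\tilde x_k,\tilde u_k)+d_k(\tilde x_k),\qquad\tilde x_0=x_0.$$
We claim that, almost surely,
$$\Delta(\tilde x_k)>0\quad\text{and}\quad\tilde x_k\in K_k\setminus(K_0\cup\dots\cup K_{k-1}).$$
This is true for $k=0$. Suppose it holds for $k$. Then $\tilde x_{k+1}\in K_{k+1}$, and $\tilde x_{k+1}=Y+\tau t_k$ with $\tau=\tau(\tilde x_k)>0$. The variables $Y,\tau$ and the sets $K_0,\dots,K_k$ are determined by $\omega,\zeta_0,\dots,\zeta_k,t_0,\dots,t_{k-1}$. Conditionally on these, $\tilde x_{k+1}$ is uniform on a ball. It therefore almost surely avoids the null set $K_0\cup\dots\cup K_k\cup\{\Delta=0\}$, which proves the claim.

Consequently, $d(\tilde x_k)=d_k(\tilde x_k)$ for all $k$, almost surely. By induction, the closed loop with the fixed function $d$ coincides almost surely with $(\tilde x_k,\tilde u_k)$, which gives (17). The independence follows because $(\tilde x_k,\tilde u_k)$ depends only on $\omega$ and on $\zeta_i,t_i$ with $i<k$. ∎

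We now prove the three parts of the theorem.

**1)** Use the mixed game. For the upper bound, draw $u_k$ from a minimizing measure $\mu$ for $Q_k(x_k,r_k,\cdot,\cdot)$. Since $d(x_k)$ is determined before the draw, $\mathbb EA_k\le0$. Lemma 1 gives $J(\pi,d)\le J^{\rm mix}+\beta_N/N$ for every $d$.

For the lower bound, fix $\pi$ and $\epsilon>0$, and take $L$ from (16). Choose $w_k$ so that $w_k(x,\zeta_k)$ has a maximizing law $\nu$ for $Q_k(x,r_k,\cdot,\cdot)$. Apply Lemma 2 with $4\alpha L\|\Delta\|_\infty\le\epsilon$. By independence,
$$\mathbb E\big[Q_k\big(x_k,r_k,u_k,w_k(x_k,\zeta_k)\big)\,\big|\,x_k,u_k\big]\ge V_{j(k)+1}(x_k,r_k).$$
Then (16) and (17) give $\mathbb EA_k\ge-2\epsilon$, where the expectation includes the randomness of $d$. The costs are bounded, so the reverse Fatou lemma and Lemma 1 yield
$$\mathbb E_dJ(\pi,d)\ge\limsup_T\mathbb E_dJ_T(\pi,d)\ge J^{\rm mix}-2\epsilon-\beta_N/N.$$
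Some realization of $d$ has at least this cost, and it vanishes almost everywhere. Let $\epsilon\to0$ and then $N\to\infty$.

**2)** The inequality $J^\star\le J^{\rm ann}$ follows from Theorem 3, whose proof uses only Lemma 1 and (16) from this appendix.

Now let $h(r_0)=r_0$. Use the announced game and suppress $r_0$. Put
$$c_N=\frac1N\min_xV_N(x),\qquad W=\max_{0\le j<N}(V_j-jc_N).$$
By monotonicity, and because $V_N-Nc_N\ge0=V_0$,
$$\mathcal TW\ge c_N+\max_{1\le j\le N}(V_j-jc_N)\ge c_N+W.$$
Let $d(x)$ be a Borel maximizer in the definition of $\mathcal TW(x)$. Then, for all $x$ and $u$,
$$l(x,u)+W\big(f(x,u)+d(x)\big)\ge W(x)+c_N.$$
Since $W$ is bounded, summation gives $J(\pi,d)\ge c_N$ for every $\pi$. Assumption 2 gives $\limsup_Nc_N=J^{\rm ann}$. Hence
$$J^{\rm ann}\le\sup_d\inf_\pi J(\pi,d)\le J^\star\le J^{\rm ann}.$$

**3)** Use the robust game. Choosing $u_k$ to minimize $\max_wQ_k$ gives $A_k\le0$, so $J(\pi,d)\le J^{\rm rob}+\beta_N/N$ for every $d$.

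Conversely, fix a deterministic $\pi$ and $\epsilon>0$. We construct distinct states $x_0,x_1,\dots$ at which $\Delta>0$. Given $x_0,\dots,x_k$, the input $u_k$ is determined. The set of $w\in\mathcal W(x_k)$ with
$$Q_k(x_k,r_k,u_k,w)>V_{j(k)+1}(x_k,r_k)-\epsilon$$
is nonempty and relatively open, so it has positive volume. Choose $w$ in it such that $x_{k+1}=f(x_k,u_k)+w$ avoids $\{x_0,\dots,x_k\}\cup\{\Delta=0\}$, and set $d(x_k)=w$.

Put $d=0$ at all other points. Then $d\in\mathcal D$ and $A_k\ge-\epsilon$ for all $k$, so $J(\pi,d)\ge J^{\rm rob}-\epsilon-\beta_N/N$. Let $\epsilon\to0$ and $N\to\infty$. ∎

## Appendix B: Proof of Theorem 2

The following lemma is a Lipschitz version of the universal-function construction of Sawyer [14] and Wisewell [15].

**Lemma 3.** Let $q=n-m\ge1$. There is a Borel map $\psi:\mathbb R^q\to\mathbb R^n$ such that, for every locally Lipschitz $H:\mathbb R^q\times\mathbb R^m\to\mathbb R^n$, the map $F(\theta,v)=\psi(\theta)+H(\theta,v)$ has null range.

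*Proof.* Let $M_1,M_2,\dots$ list every rational $n\times q$ matrix infinitely often. Choose negative powers of two $\delta_1>\delta_2>\cdots$ with
$$(1+\|M_j\|+\|M_{j+1}\|)\,\delta_{j+1}\le\delta_j/(2j).$$
Let $[\theta]_j$ be $\theta$ rounded down, coordinatewise, to $\delta_j\mathbb Z^q$. Define
$$\psi(\theta)=\sum_{j\ge1}M_j\big([\theta]_{j+1}-[\theta]_j\big).$$
The terms with index below $j$ depend only on $[\theta]_j$. The $j$-th term differs from $M_j(\theta-[\theta]_j)$ by at most $\sqrt q\,\delta_j/(2j)$. The later terms have total norm at most $\sqrt q\,\delta_j/j$. Hence the series converges, and
$$\|\psi(\theta')-\psi(\theta)-M_j(\theta'-\theta)\|\le3\sqrt q\,\delta_j/j\quad\text{if }[\theta']_j=[\theta]_j.\tag{18}$$

Call the half-open cells of the grid $\delta_j\mathbb Z^n$ the *$j$-cubes*. Any two cubes are nested or disjoint. It suffices to show that $F(I)$ is null for each $1$-cube $I$. Below, $C$ depends only on $n$ and on a Lipschitz constant of $H$ near $I$. By Rademacher's theorem, the set $Z\subset I$ where $H$ is not differentiable is null. Fix $\epsilon\in(0,1)$.

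Let $(\theta,v)\in I\setminus Z$. There are arbitrarily large $j$ with $\|M_j+D_\theta H(\theta,v)\|\le\epsilon$. Take such a $j$, large enough, and let $I'$ be the $j$-cube containing $(\theta,v)$. Differentiability and (18) give
$$\|F(\theta',v')-F(\theta,v)-D_vH(\theta,v)(v'-v)\|\le C\epsilon\delta_j\quad\text{for }(\theta',v')\in I'.$$
Thus $F(I')$ lies within distance $C\epsilon\delta_j$ of an $m$-dimensional disc of radius $C\delta_j$, and $|F(I')|\le C\epsilon^q|I'|$. The maximal cubes obtained in this way are disjoint and cover $I\setminus Z$. Therefore $|F(I\setminus Z)|\le C\epsilon^q|I|$.

Next, take an open set $O\supseteq Z$ with $|O|<\epsilon$. Every point of $Z$ lies in a $j$-cube $I'\subseteq O\cap I$ with $M_j=0$. By (18), $F(I')$ has diameter at most $C\delta_j$, so $|F(I')|\le C|I'|$. Passing to maximal cubes gives $|F(Z)|\le C\epsilon$. Let $\epsilon\to0$. ∎

**1)** Apply Lemma 3 to $H(\theta,v)=G(\theta)v$, and let $K$ be a Borel null set containing the range of $F$. By (7), the map $b(x)=\psi(\theta(x))-f_0(x)$ satisfies Definition 1.

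**2)** We use a Fourier argument in the spirit of [17], [18]. One dither sample randomizes the input subspace, and the next spreads the state along it. Put $s=n-m+1$.

*Step 1: a sublevel estimate.* For $P=(x,x',\eta)$ with $x,x'\in\mathcal X$ and $\|\eta\|=1$, and for small $v\in\mathbb R^m$, define
$$\Gamma_P(v)=g\big(x'+g(x)v\big)^T\eta.$$
We claim that there are $\rho,C>0$, independent of $P$, such that
$$\big|\{v:\|v\|\le\rho,\ \|\Gamma_P(v)\|\le t\}\big|\le Ct^s\quad\text{for all }t>0.\tag{19}$$
By compactness, it suffices to prove this for $P$ near a given $P_0$.

Suppose $\Gamma_{P_0}(0)\ne0$. Then $\|\Gamma_P(v)\|\ge c>0$ for $P$ near $P_0$ and small $v$. The set in (19) is empty for $t<c$, and the bound is trivial for $t\ge c$.

Suppose $\Gamma_{P_0}(0)=0$. By (8), $D\Gamma_{P_0}(0)$ has an $s\times s$ submatrix $B$ with least singular value $c>0$. For $P$ near $P_0$ and $\|v\|\le\rho$, with $\rho$ small, the corresponding submatrix of $D\Gamma_P(v)$ is within $c/2$ of $B$. Fix the $m-s$ coordinates of $v$ that do not index columns of $B$. Integration along segments gives
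$$\|\Gamma_P(v)-\Gamma_P(v')\|\ge\tfrac c2\|v-v'\|$$
on each resulting slice of the ball. Each slice of the sublevel set therefore has diameter at most $4t/c$, and Fubini's theorem gives (19).

*Step 2: decay in frequency.* Let $\sigma>0$ be so small that $\|\sigma u\|\le\rho$ on $\mathcal U$. From now on, constants may depend on $\sigma$, but not on $d$, $k$ or the controller. For every $k\ge0$,
$$x_{k+1}=x_k'+\sigma g(x_k)\xi_k,\qquad x_k'=f\big(x_k,(1-\sigma)v_k\big)+d(x_k)\in\mathcal X,\tag{20}$$
and $(x_k,x_k')$ is independent of $\xi_k$.

Let $k\ge1$. The variable $\sigma\xi_{k-1}$ has a bounded density. Conditioning on $(x_{k-1},x'_{k-1})$ and applying (19) gives
$$\mathbb P\big(\|g(x_k)^T\eta\|\le t\big)\le C\,(t/\|\eta\|)^s\quad\text{for all }\eta\ne0,\ t>0.$$
Let $\hat\varphi$ be the characteristic function of $\xi_k$, and put
$$\Phi(\eta)=\mathbb E\big|\hat\varphi\big(\sigma g(x_k)^T\eta\big)\big|.$$
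Since $\varphi$ is smooth and compactly supported, $|\hat\varphi(\sigma v)|\le C(1+\|v\|)^{-s-1}$. Splitting the values of $\|g(x_k)^T\eta\|$ into dyadic ranges gives
$$\Phi(\eta)\le C\sum_{i\ge0}2^{-i(s+1)}\big(2^i/\|\eta\|\big)^s\le C\|\eta\|^{-s}.$$
As $\Phi\le1$, we obtain $\Phi(\eta)\le C(1+\|\eta\|)^{-s}$.

*Step 3: the density.* By (20), the characteristic function of $x_{k+1}$ has modulus at most $\Phi$. Using the bound of Step 2 for one factor,
$$\int\Phi(\eta)^2d\eta\le C\,\mathbb E\int(1+\|\eta\|)^{-s}\big|\hat\varphi\big(\sigma g(x_k)^T\eta\big)\big|\,d\eta.$$
For fixed $x_k$, split $\eta$ into its components in $\operatorname{Im}g(x_k)$ and in the orthogonal complement. The inner integral is at most
$$\frac{\|\hat\varphi\|_{L^1}}{\sigma^m\sqrt{\det\big(g(x_k)^Tg(x_k)\big)}}\int_{\mathbb R^{n-m}}(1+\|\eta'\|)^{-s}d\eta'.$$
The last integral is finite because $s>n-m$, and is read as $1$ if $m=n$. The determinant is bounded away from zero on $\mathcal X$. By Plancherel's theorem, $x_{k+1}$ has a density whose $L^2$ norm is bounded independently of $d$, the controller and $k\ge1$. ∎

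## Appendix C: Proof of Corollary 1

**1)** For $m=1<n$, let $G$ be the inverse stereographic projection from $\mathbb R^{n-1}$ to the unit sphere. Its range omits only the pole. Let $\theta(x)$ be the stereographic coordinate of $g(x)/\|g(x)\|$, after reversing this vector if it is the pole. Set $\theta(x)=0$ if $g(x)=0$. Then (7) holds.

For constant $g$, take $G\equiv g$. For invertible $g$, condition (8) is vacuous.

**2)** Here $g(x')^T\eta=\eta_z+\eta_yc(z')$. If this vanishes and $\eta\ne0$, then $\eta_y\ne0$. The matrix in (8) is $\eta_yDc(z')$, so (8) holds when $\varrho\ge2$.

Let $\varrho\le1$. By the constant rank theorem and compactness, the values of $c$ over $\mathcal X$ are covered by finitely many compact $C^1$ arcs or points. Join them into one Lipschitz curve $\gamma:[0,1]\to\mathbb R^m$, extended by constants to $\mathbb R$. Define $G(\theta)$ by (9) with $\gamma(\theta)$ in place of $c(z)$. The map $\theta(x)=\min\{t\in[0,1]:\gamma(t)=c(z)\}$ is lower semicontinuous, hence Borel, and (7) holds.

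**3)** Normalize $\|\eta\|=1$. Failure of (8) at a triple with $g(x')^T\eta=0$ is a closed condition on $(g,x,x',\eta)$, and the triples range over a compact set. This proves openness.

For density, approximate $g$ in $C^1$ by a polynomial map. Let $\mathcal P$ be the space of polynomial maps of degree at most $p$, where $p\ge1$ is large enough to contain the approximation. Consider the semialgebraic set of $(g,x,x',\eta)\in\mathcal P\times\mathbb R^{2n}\times S^{n-1}$ for which $g(x)$ has rank $m$ and the matrix in (8) has rank at most $n-m$.

Fix $(x,x',\eta)$. The linear map $g\mapsto(g(x),Dg(x'))$ is onto. Given $g(x)$ of rank $m$, the matrix in (8) is a surjective linear function of $Dg(x')$. The $m\times m$ matrices of rank at most $n-m$ have codimension $(2m-n)^2\ge4n$. Each fiber therefore has codimension at least $4n$ in $\mathcal P$.

The triples form a set of dimension $3n-1$. By the dimension theory of semialgebraic sets [22], the projection of our set to $\mathcal P$ has dimension less than $\dim\mathcal P$. An arbitrarily small perturbation avoids this projection and preserves rank $m$ on $\mathcal X$. ∎

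## Appendix D: Proof of Theorem 3

Use the announced game. Choose $N$ with $\beta_N/N\le\epsilon/3$, and take $L$ from (16) for the tolerance $\epsilon/3$. Choose $\sigma_0\in(0,1]$ with $L\sigma_0\operatorname{diam}\mathcal U\le\epsilon/3$. If the plant is spreading, also take $\sigma_0$ small enough for Definition 2.

By the choice of $v_k$,
$$Q_k(x_k,r_k,v_k,\hat w_k)\le V_{j(k)+1}(x_k,r_k).$$
We have $e_k=d(x_k)-\hat d_k(x_k)$. Projection onto $\mathcal W(x_k)$ is nonexpansive, so $\|d(x_k)-\hat w_k\|\le\|e_k\|$. Then (16) gives $A_k\le2\epsilon/3+L\|e_k\|$. Lemma 1 and the Cauchy–Schwarz inequality yield (11).

The prediction error obeys the standard least-mean-squares estimate [23], which we derive. For $\tilde d\in\mathcal H$, put $\tilde e_k=d(x_k)-\tilde d(x_k)$. The reproducing property and $\kappa(x,x)=1$ give
$$\|\tilde d-\hat d_{k+1}\|_{\mathcal H}^2-\|\tilde d-\hat d_k\|_{\mathcal H}^2=-\|e_k\|^2+2e_k^T\tilde e_k\le-\tfrac12\|e_k\|^2+2\|\tilde e_k\|^2.$$
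Summing over $k$,
$$\sum_{k<T}\|e_k\|^2\le2\|\tilde d\|_{\mathcal H}^2+4\sum_{k<T}\|\tilde e_k\|^2.\tag{21}$$
The span of the functions $\kappa(\cdot,x')$, $x'\in\mathbb R^n$, is $e^{-\|x\|^2}$ times the algebra spanned by the exponentials $e^{2x^Tx'}$. By the Stone–Weierstrass theorem, $\mathcal H$ is dense in $C(\mathcal X,\mathbb R^n)$, and hence in $L^4(\mathcal X,\mathbb R^n)$.

**1)** For $k\ge2$, Definition 2 and the Cauchy–Schwarz inequality give $\mathbb E\|\tilde e_k\|^2\le C_\sigma\|d-\tilde d\|_{L^4}^2$. For $k=0,1$, use $\|\tilde e_k\|\le\|d-\tilde d\|_\infty$. Then (21) gives (12). Letting $T\to\infty$ and then $\tilde d\to d$ in $L^4$ shows that $E_T\to0$.

**2)** By (21), $\limsup_TE_T\le4\|d-\tilde d\|_\infty^2$. For continuous $d$, the right-hand side can be made arbitrarily small. ∎

## Appendix E: Proof of Corollary 2

**1)** Apply the Cauchy–Schwarz inequality to the density of $x_k$.

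**2)** Repeat the lower bound of Theorem 1, part 1), with $N=T$ and tolerance $\epsilon/4$. There is a single block, so
$$\sum_{k<T}\big(l(x_k,r_k,u_k)-A_k\big)=V^{\rm mix}_T(x_0,r_0)$$
exactly, and Assumption 2 is not needed. We obtain a realization $d^\circ\in\mathcal D$ with
$$J_T(\pi,d^\circ)\ge V_T^{\rm mix}(x_0,r_0)/T-\epsilon/2.$$
By the proof of Lemma 2, it can be chosen so that the closed-loop states lie almost surely in the null set $\bigcup_kK_k$.

Apply Lusin's theorem to the sum of the laws of $x_0,\dots,x_{T-1}$. For any $\alpha>0$, it gives a compact null set $S\subseteq\mathcal X$ such that $d^\circ|_S$ is continuous and all these states lie in $S$ with probability at least $1-\alpha$.

Extend $d^\circ|_S$ continuously to $\mathcal X$ and project its values onto $\mathcal W(x)$. Multiply by a continuous $[0,1]$-valued cutoff that equals $1$ on $S$ and vanishes outside a neighborhood of volume at most $\epsilon$. The result is a continuous $d\in\mathcal D$ that agrees with $d^\circ$ on $S$.

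With the same seed, the two closed loops coincide up to time $T$ with probability at least $1-\alpha$. Their costs $J_T$ therefore differ by at most $\alpha\|l\|_\infty$, which is at most $\epsilon/2$ for small $\alpha$. ∎
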